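# A Telescoping Proof of the Strong Convergence Theorem in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

This note concerns the theorem of van Hee, Hordijk and van der Wal [3] that a total return model is strongly convergent exactly when it has the uniform tail property, and that successive approximations then converge. The work in that theorem lies in finding one unbounded sequence of weights that serves all strategies. We give the weights by a formula and verify them with one telescoping sum. No outside result on dynamic programming or on series is assumed.

The model is that of [3]. It has a countable state space $E$, a measurable action space $A$, transition probabilities $p(j\mid i,u)$ and a real measurable reward $r(i,u)$, where $i,j\in E$ and $u\in A$. The transition probabilities may be defective. A process that has left $E$ is said to have stopped, and contributes nothing further to any expectation.

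Let $M$ be the set of Markov strategies. We write $X_n$ and $Y_n$ for the state and the action at time $n$, and $\mathbb E_{i,R}$ for expectation under $R\in M$ with initial state $i$. When $i$ is suppressed, all formulas and limits are pointwise on $E$. The standing assumption is

$$
\sup_{R\in M}\mathbb E_R\sum_{k=0}^\infty r^+(X_k,Y_k)<\infty. \tag{1.1}
$$

Monotone convergence, applied to $r^+$ and to $r^-$, shows that the expected total return is the sum of the expected rewards. So the value function is

$$
v:=\sup_{R\in M}\sum_{k=0}^\infty \mathbb E_R\,r(X_k,Y_k). \tag{1.2}
$$

A *scrap function* is a function $s:E\to\mathbb R$ with $\sup_R\mathbb E_R\,s^+(X_n)<\infty$ for every $n$. For such a function put

$$
v_n^s:=\sup_{R\in M}\mathbb E_R\Big[\sum_{k=0}^{n-1}r(X_k,Y_k)+s(X_n)\Big],
\qquad
\sigma_n:=\sup_{R\in M}\big|\mathbb E_R\,s(X_n)\big|. \tag{1.3}
$$

The $v_n^s$ are the successive approximations, and the model is *stable* for $s$ if $v_n^s\to v$.

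A *weight sequence* is a sequence $a=(a_0,a_1,\dots)$ of real functions on $E$ with $1\le a_0\le a_1\le\cdots$ and $a_n\to\infty$. Define

$$
w_a:=\sup_{R\in M}\sum_{k=0}^\infty a_k\big|\mathbb E_R\,r(X_k,Y_k)\big|, \tag{1.4}
$$

$$
b_n:=\sup_{R\in M}\sum_{k=n}^\infty\big|\mathbb E_R\,r(X_k,Y_k)\big|,\qquad w:=b_0. \tag{1.5}
$$

In (1.4) the weights are evaluated at the initial state. The model is *strongly convergent* if $w_a<\infty$ for some weight sequence. It has the *uniform tail property* if $w<\infty$ and $b_n\to0$. A two-state example in [3] shows that $w<\infty$ alone does not give stability. For further work on the convergence of successive approximations see van der Wal [9], Stidham [7] and Yu [10].

In section 2 we prove the theorem, which consists of theorems 2.3 and 2.4 of [3], and compare the proof with earlier ones. In section 3 a second telescoping sum gives the other principal stability criterion of [3], the one in terms of Liapunov functions.

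We close this section with the origin of the ideas. The easy estimates in theorem 2.1 are those of [3], repeated for completeness. For a single convergent series, division by the square roots of the remainders goes back to Dini [1]; see Rudin [6, chapter 3, exercise 12]. What we add is that Dini's inequality needs only an upper bound on the remainders, so that the common bound $b_n$ handles every strategy at once. We have not seen the theorem proved this way, although so elementary an observation may have been made in other settings. Time-dependent Liapunov functions like the one in section 3 are familiar from ergodic theory for Markov chains; see Tuominen and Tweedie [8] and Fort and Moulines [2].

## 2. Strong convergence

We begin with the consequences of strong convergence.

**Theorem 2.1.** *Let $a$ be a weight sequence with $w_a<\infty$, and let $s$ be a scrap function. Then for all $n$*

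$$
b_n\le \frac{w_a}{a_n}\qquad\text{and}\qquad |v_n^s-v|\le b_n+\sigma_n. \tag{2.1}
$$

*In particular, the model is stable for every scrap function with $\sigma_n\to0$.*

**Proof.** The first inequality holds because $a_k\ge a_n$ for $k\ge n$. It also gives $|v|\le w<\infty$. For each $R$, the expressions under the suprema defining $v$ and $v_n^s$ differ by

$$
\Big|\sum_{k=n}^\infty\mathbb E_R\,r(X_k,Y_k)-\mathbb E_R\,s(X_n)\Big|\le b_n+\sigma_n .
$$

Hence the suprema differ by at most this amount. $\square$

Now we come to the characterization.

**Theorem 2.2.** *A model is strongly convergent if and only if it has the uniform tail property. In that case*

$$
a_n:=\frac{1+\sqrt w}{2^{-n}+\sqrt{b_n}} \tag{2.2}
$$

*is a weight sequence with $w_a\le 2(w+\sqrt w)$.*

**Proof.** Strong convergence gives $w<\infty$ and $b_n\to0$ by the first inequality in (2.1).

Conversely, suppose that $w<\infty$ and $b_n\to0$. Since $b_n$ is nonincreasing, (2.2) increases from $a_0=1$ to infinity. Fix $R$ and put

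$$
t_n:=\sum_{k=n}^\infty|\mathbb E_R\,r(X_k,Y_k)|.
$$

Since $t_{n+1}\le t_n\le b_n$ and $a_n\sqrt{b_n}\le1+\sqrt w$,

$$
\begin{aligned}
a_n\big|\mathbb E_R\,r(X_n,Y_n)\big|
&=a_n\big(\sqrt{t_n}+\sqrt{t_{n+1}}\big)\big(\sqrt{t_n}-\sqrt{t_{n+1}}\big)\\
&\le 2(1+\sqrt w)\big(\sqrt{t_n}-\sqrt{t_{n+1}}\big).
\end{aligned}
$$

The right side telescopes. Its sum over $n$ is at most $2(1+\sqrt w)\sqrt{t_0}\le2(w+\sqrt w)$, whatever $R$ is. $\square$

This completes the proof of the theorem. The argument uses only that the terms in (1.4) and (1.5) are nonnegative. It therefore applies unchanged with $\mathbb E_R|r|$ in place of $|\mathbb E_R\,r|$, which is the variant denoted by $z_a$ in [3]. It also applies if $M$ is replaced throughout by any other nonempty class of strategies.

Let us compare it with the earlier arguments. In [3] one determines, for each state $i$, the first times $N_l(i)$ at which $b_n(i)\le2^{-l}$. These times cut the time axis into blocks, and the weights are constant on each block. The initial block and the later blocks are estimated separately, and then $\sum(l+1)2^{-l}$ is summed. If $b_m(i)=0$ for some $m$, the blocks do not cover the times $n\ge m$, so an easy extra case is needed.

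The shortest earlier argument we know is the standard proof of de la Vallée Poussin's criterion (Meyer [5, chapter II, theorem 22]), transferred to series. The analogous criterion for tightness is recorded by Leskelä and Vihola [4, remark 5]. Here one selects, for each state, a subsequence along which $b_n$ is summable, and lets $a_n-1$ count the selected times up to $n$. The weighted series is then written as a double series, and the order of summation is reversed.

The proof above needs no selection of times, no blocks, no double series and no distinction of cases. Since the counting argument is itself short, the saving over it is one of steps more than of length. The formula also retains information about the rate, which the block construction loses.

**Example 2.3.** Take one state and one action, with reward $1$ and stopping probability $\frac12$. Then $b_n=2^{1-n}$. The construction in [3] gives $a_n=n$ for $n\ge1$, so its error bound $w_a/a_n$ has order $1/n$. Formula (2.2) gives $a_n\ge2^{n/2}$, and hence a geometric bound.

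The modulus in the definition of $\sigma_n$, which the proof in [3] also uses, cannot be omitted.

**Counterexample 2.4.** The states are $*$ and the pairs $(j,k)$ of integers with $1\le k\le j$. In state $*$ one may stop with reward $0$, or receive $1$ and move to $(j,1)$ with probability $2^{-j}$. From $(j,k)$ the process moves to $(j,k+1)$ if $k<j$ and stops if $k=j$, in both cases with reward $0$. Then $w\le1$ and $b_n=0$ for $n\ge1$.

Let $s(j,j)=-2^j$ and $s=0$ elsewhere. For each initial state, $\sup_R\mathbb E_R\,s(X_n)=0$ for all large $n$. But after the second action in state $*$ the expected scrap value is $-1$ at every time $n\ge1$. Thus $v_n^s(*)=0$, whereas $v(*)=1$.

## 3. Liapunov Functions and Successive Approximations

Two functions $\ell_1,\ell_2:E\to[0,\infty)$ are *Liapunov functions of orders 1 and 2* if for all $i\in E$ and $u\in A$

$$
\begin{aligned}
|r(i,u)|+\sum_jp(j\mid i,u)\,\ell_1(j)&\le\ell_1(i),\\
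\ell_1(i)+\sum_jp(j\mid i,u)\,\ell_2(j)&\le\ell_2(i).
\end{aligned} \tag{3.1}
$$

(In [3], actions with the same transition law are first merged into one action carrying the supremum of their rewards. The merged model is again of the present type, and for it (3.1) is the condition of [3].)

Theorem 4.3 of [3] states that (3.1) gives stability for all scrap functions bounded in modulus by a multiple of $\ell_1$. The proof there introduces an auxiliary reward structure and passes through theorems 2.1, 2.3, 2.4 and 3.1 and lemmas 2.2, 4.1 and 4.2 of that paper. The bound below can also be extracted from that chain of results. Here a single inequality supplies both hypotheses of our theorem 2.1.

**Theorem 3.1.** *Suppose that (3.1) holds and that $|s|\le K\ell_1$ for a constant $K\ge0$. Then $s$ is a scrap function, $w_a\le\ell_2$ for $a_n=n+1$, and*

$$
|v_n^s-v|\le\frac{(1+K)\,\ell_2}{n+1}. \tag{3.2}
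$$

*In particular, the model is stable for $s$.*

**Proof.** Put $h_n:=\ell_2+n\ell_1$. Adding $n+1$ times the first inequality of (3.1) to the second gives

$$
(n+1)|r(i,u)|+\sum_jp(j\mid i,u)\,h_{n+1}(j)\le h_n(i).
$$

Take expectations under any $R$ and telescope. Since $h_0=\ell_2$,

$$
\sum_{k=0}^{n-1}(k+1)\,\mathbb E_R|r(X_k,Y_k)|+\mathbb E_R\,h_n(X_n)\le\ell_2 .
$$

Both terms on the left are nonnegative. The first gives $w_a\le\ell_2$ as $n\to\infty$. By (3.1) we have $\ell_2\ge\ell_1$, so $h_n\ge(n+1)\ell_1$, and the second term gives

$$
\mathbb E_R|s(X_n)|\le \frac{K\ell_2}{n+1}.
$$

Hence $s$ is a scrap function, and (3.2) follows from (2.1). $\square$

The bound (3.2) cannot be improved for any $n$ or $K$.

**Example 3.2.** Let $E=\{0,1,\dots\}$, with a single action. From $j\ge1$ the process moves to $j-1$ with reward $0$. In state $0$ it earns $1$ and stops. The functions $\ell_1\equiv1$ and $\ell_2(j)=j+1$ satisfy (3.1). For $s\equiv-K$ we have $v(n)=1$ and $v_n^s(n)=-K$, so (3.2) is an equality in state $n$.
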